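\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal Difference-of-Convex Decompositions\\at Degenerate Minimizers}
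\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the difference-of-convex algorithm (DCA) can be made to converge on a given objective by choosing the decomposition. Let \(f\) be smooth with a minimizer of finite order and value zero; every isolated minimizer of a real-analytic function has finite order. The maximum of \(f\) over the convex hull of the sublevel set \(\{f\le r\}\) has order \(r^{1-\delta}\) for a rational \(\delta\in[0,1)\), which we call the convexity defect. We construct a decomposition for which DCA has error \(O(k^{-1/\delta})\), or converges linearly if \(\delta=0\). At every degenerate minimizer this improves the exponent given by the Lojasiewicz theory. For every such \(f\) with \(\delta>0\), the rate is optimal up to a constant among regular decompositions, a class that contains all \(C^\infty\) decompositions and all strongly convex \(C^2\) ones. Among arbitrary differentiable decompositions the exponent can at most double, and we show by polynomial examples that the factor two cannot be lowered. As a consequence, some differentiable decomposition gives linear convergence if and only if \(f\) is comparable to a convex function, and this happens if and only if \(f\) is comparable to a sum of even powers of linear coordinates.
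\end{abstract}

\noindent\textbf{Keywords.}
DCA, optimal DC decomposition, degenerate minimizer, Hessian metric, Lojasiewicz exponent, lower bounds.

\medskip
\noindent\textbf{MSC 2020.}
90C26, 90C30, 65K05, 26B25, 14P10.

\section{Introduction}
\label{sec:intro}

A difference-of-convex (DC) program minimizes a function
\[
f(x)=g(x)-h(x),
\]
with \(g\) and \(h\) convex. When both components are differentiable, the difference-of-convex algorithm (DCA) of Pham Dinh and Le Thi \cite{PhamLeThi1997} is the iteration
\begin{equation}
\label{eq:dca}
\grad g(x_{k+1})=\grad h(x_k).
\end{equation}
Adding one convex function to both components preserves \(f\) and changes the algorithm. The resulting family is large. It includes gradient descent with a small fixed step, and the Bregman gradient method for every kernel relative to which \(f\) is smooth \cite{BauschkeBolteTeboulle2017,LuFreundNesterov2018,FaustFawziSaunderson2023}. How to choose within this family is a long-standing question of DC programming \cite{LeThiPham2018,LeThiPham2024}.

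The existing criteria compare curvatures. Bomze and Locatelli \cite{BomzeLocatelli2004} and Ahmadi and Hall \cite{AhmadiHall2018} study undominated quadratic and polynomial decompositions, and Pirani \cite{Pirani2026} optimizes over \(C^2\) decompositions for cutting-plane methods. The closest work to ours is that of Niu \cite{Niu2026}, who identifies DCA with an Euler scheme, in the dual coordinate \(\grad g(x)\), for the gradient flow of \(f\) in the metric \(G=\Hess g\). He derives rates from the metric error bound
\begin{equation}
\label{eq:meb}
\norm{\grad f(x)}_{G(x)^{-1}}\ge c\,\bigl(f(x)-f(x^\star)\bigr)^{\theta},
\qquad \norm{v}_A^2:=v^\top Av,
\end{equation}
called the metric DC-PL inequality when \(\theta=\frac12\). He also proposes to judge a decomposition at a nondegenerate minimizer \(x^\star\) by the spectrum of \(G(x^\star)^{-1}\Hess f(x^\star)\).

At a nondegenerate minimizer every \(C^2\) decomposition converges linearly, so only the contraction factor is at stake. At a degenerate minimizer the spectral criterion gives no rate. The general bounds available there are sublinear, with an exponent that comes from the Lojasiewicz inequality for \(f\) and does not depend on the decomposition \cite{AttouchBolte2009,LeThiHuynhPham2018,Niu2022}. Linear rates are known under Bregman versions of the Polyak-Lojasiewicz inequality \cite{BauschkeEtAl2019,FaustFawziSaunderson2023}, and the kernel is known to affect the rates of Bregman methods at boundary solutions \cite{AzizianEtAl2022}. In these results the geometry is given. We ask, for a given \(f\), what the best geometry achieves.

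The answer depends on one affine invariant. Place the minimizer at the origin with \(f(0)=0\), let \(S_r\) be the local sublevel set \(\{f\le r\}\), and define the \emph{convexity defect} \(\delta\) by
\[
\max_{\conv S_r}f\asymp r^{1-\delta}\qquad(r\downarrow0).
\]
After its tangent at the origin is subtracted, the component \(g\) is a convex majorant of \(f\). It therefore reaches a value of order \(r^{1-\delta}\) somewhere on \(S_r\). The dual coordinate of that point is large, and DCA can reduce it only by subtracting the small gradients \(\grad f(x_k)\). This is the source of our lower bounds. For the upper bound we build one convex function whose Hessian dominates that of \(f\) and whose size is minimal on all sublevel sets simultaneously.

\paragraph{Contributions.}
Let \(E_k\) denote the largest value of \(f(x_k)\) over starting points near the minimizer. For every smooth \(f\) with a minimizer of finite order, we prove the following.
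\begin{enumerate}
\item There is a decomposition with \(E_k=O(k^{-1/\delta})\), and with linear convergence if \(\delta=0\). If \(\delta>0\), every regular decomposition has \(E_k\ge ck^{-1/\delta}\) (Theorem~\ref{thm:optimal}). The regular class contains all \(C^\infty\) decompositions and all those considered in \cite{Niu2026}.
\item If the minimizer is degenerate and \(f\) has growth order \(p\), every strongly convex \(C^2\) decomposition has \(E_k\asymp k^{-p/(p-2)}\). The optimal one has \(E_k=O(k^{-p/(p-4)})\), and converges linearly if \(p=4\) (Corollary~\ref{cor:gain}).
\item If \(\delta>0\), no differentiable decomposition has \(E_k=o(k^{-2/\delta})\) (Theorem~\ref{thm:square}). The constant \(2\) is sharp over the class of objectives: on suitable polynomials a fixed irregular decomposition gives a rate close to \(k^{-2}\), while every regular one gives a rate close to \(k^{-1}\) at best (Theorem~\ref{thm:twisted}).
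\item Linear convergence, and likewise the metric DC-PL inequality, can be achieved by a differentiable decomposition if and only if \(f\asymp x_1^{d_1}+\dots+x_n^{d_n}\) in some linear coordinates (Theorem~\ref{thm:linear}).
\item If \(f\) is comparable to a sum of absolute values of monomials, \(\delta\) is explicit and the exponent \(1/\delta\) is optimal among all differentiable decompositions (Proposition~\ref{prop:newton}). It may be out of reach of every polynomial decomposition (Example~\ref{ex:three-rates}).
\end{enumerate}
All rates count iterations of \eqref{eq:dca}. Like the spectral criterion, the construction uses local information about \(f\) at the minimizer, and we do not study the cost of computing it.

Section~\ref{sec:geometry} develops the geometry of the sublevel sets. Section~\ref{sec:optimal} finds the rate of each regular decomposition and constructs the optimal one. Section~\ref{sec:lower} treats arbitrary differentiable decompositions, and Section~\ref{sec:twisted} gives the accelerated examples.

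\section{Sublevel Geometry at a Minimizer of Finite Order}
\label{sec:geometry}

We assume throughout that \(f\) is \(C^\infty\) near a closed ball \(B\subset\R^n\) centered at the origin, and that for some integer \(N\ge2\),
\begin{equation}
\label{eq:standing}
f(0)=0,\qquad f(x)\ge c\norm{x}^N\quad\forall x\in B.
\end{equation}
We then say that the minimizer has \emph{finite order}. By the Lojasiewicz inequality \cite{BierstoneMilman1988}, this holds at every isolated local minimizer of a real-analytic function. The letters \(c,C\) denote positive constants that may change from line to line. They may depend on \(f\) and on the decomposition, but not on points, levels or iteration counts. We write \(u\asymp v\) for \(cv\le u\le Cv\). Set
\[
S_r:=\{x\in B:f(x)\le r\},\qquad
K_r:=\conv(S_r\cup-S_r),\qquad
\omega(r):=\max_{\conv S_r}f .
\]
For small \(r\), these objects do not change when \(B\) is shrunk.

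\subsection{Decompositions and their worst-case error}

A \emph{decomposition} is a pair of differentiable convex functions \(g,h\), defined on an open convex neighborhood of the origin, with \(f=g-h\). Such functions are \(C^1\). We shrink \(B\) so that it lies in their domain. Subtracting a common affine function does not affect \eqref{eq:dca}, so we always normalize
\[
g(0)=h(0)=0,\qquad \grad g(0)=\grad h(0)=0 .
\]
Then \(h\ge0\), so \(g\ge f\). Convexity of \(g\) gives, for small \(r\),
\begin{equation}
\label{eq:Gamma}
\Gamma(r):=\max_{S_r}g=\max_{\conv S_r}g\ge\omega(r)\ge r .
\end{equation}
The damped DCA of \cite{Niu2026} with parameter \(\eta\in(0,1]\) is DCA for the decomposition \((g/\eta,\,g/\eta-f)\), so it needs no separate treatment.

We write \(D_g(w,x):=g(w)-g(x)-\ip{\grad g(x)}{w-x}\), and call \(x^+\) a \emph{successor} of \(x\) if \(\grad g(x^+)=\grad h(x)\). The following facts are standard.

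\begin{lemma}
\label{lem:step}
Let \(r<\min_{\partial B}f\) and \(x\in S_r\). Then \(x\) has a successor. Every successor \(x^+\) lies in \(S_r\) and satisfies, for all \(w\) in the domain,
\begin{align}
&f(x^+)\le f(w)+D_h(w,x)=f(x)+\ip{\grad f(x)}{w-x}+D_g(w,x),\label{eq:compare}\\
&f(x)-f(x^+)=D_g(x,x^+)+D_h(x^+,x),\label{eq:descent}\\
&\grad g(x)-\grad g(x^+)=\grad f(x).\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
The successors are the minimizers of the convex function \(u:=f+D_h(\cdot,x)\), which satisfies \(u\ge f\) and \(u(x)=f(x)\). Since \(u>r\) on \(\partial B\), it has a minimizer inside \(B\). For any minimizer \(x^+\) we have \(f\le u\le r\) on \([x,x^+]\), so this segment cannot leave \(B\). The inequality in \eqref{eq:compare} is \(f(x^+)\le u(x^+)\le u(w)\). The identities follow by expanding the definitions.
\end{proof}

For a decomposition and a fixed small level \(r_0>0\), define
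\[
E_k:=\sup\{f(x_k):\ \{x_j\}\text{ satisfies \eqref{eq:dca} and }x_0\in S_{r_0}\}.
\]
Our upper bounds hold once \(r_0\) is small enough. Our lower bounds hold however small \(r_0\) is, and for any rule of choosing among successors. We will use the elementary fact that, for \(\beta>0\),
\begin{equation}
\label{eq:recursion}
f(x^+)\le f(x)-cf(x)^{1+\beta}\ \text{ on }S_{r_0}
\quad\Longrightarrow\quad E_k=O(k^{-1/\beta}).
\end{equation}
Indeed, \(f(x_k)^{-\beta}\) then grows by at least \(c\beta\) at each step.

\subsection{The convexity defect}

We need two facts from real algebraic geometry \cite{BochnakCosteRoy1998}. A positive semialgebraic function of one variable is asymptotic at \(0^+\) to a constant times a rational power. Also, if a point lies in the closure of a semialgebraic set, there is an analytic arc that starts at this point and lies in the set for small positive times (curve selection).

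\begin{lemma}
\label{lem:tame}
The following hold for small \(r>0\) and for \(x\) near the origin.
\begin{enumerate}
\item There are rational numbers \(\delta\in[0,1)\) and \(p\ge2\) such that \(\omega(r)\asymp r^{1-\delta}\) and \(\max_{S_r}\norm{\cdot}\asymp r^{1/p}\).
\item There is \(\Lambda>1\) such that \(2K_r\subset K_{\Lambda r}\).
\item There is \(z\in S_{f(x)}\) such that \(|\ip{\grad f(x)}{z}|\ge cf(x)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(P\) be the Taylor polynomial of \(f\) of degree \(N\). By \eqref{eq:standing} we may shrink \(B\) so that \(\frac34P\le f\le\frac54P\) on \(B\). The first two claims then pass from \(P\) to \(f\). For the third, it suffices to find \(z\in B\) with \(P(z)\le P(x)/2\) and \(|\ip{\grad P(x)}{z}|\ge cP(x)\). Indeed, such a point has \(f(z)\le f(x)\) and
\[
|\ip{\grad(f-P)(x)}{z}|\le C\norm{x}^N\norm{z}=o(f(x)).
\]
In the rest of the proof, \(S_r\), \(K_r\) and \(\omega\) refer to \(P\).

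Both functions in the first claim are semialgebraic and tend to zero. Moreover \(\omega(r)\ge r\) and \(P(x)\le C\norm{x}^2\). This proves the first claim.

For small \(x\ne0\), consider the semialgebraic functions
\[
A_1(x):=\inf\{\Lambda\ge1:2x\in K_{\Lambda P(x)}\},
\qquad
A_2(x):=\max_{z\in S_{P(x)/2}}\frac{|\ip{\grad P(x)}{z}|}{P(x)} .
\]
The remaining claims follow if \(\min\{1/A_1,A_2\}\) is bounded away from zero near the origin. Suppose it is not. Curve selection, applied to its graph, gives a nonconstant analytic arc \(\gamma\) with \(\gamma(0)=0\) along which it tends to zero.

By Gaussian elimination, the linear span of the arc has coordinates in which
\[
\gamma_i(t)=t^{a_i}(1+O(t)),\qquad 1\le a_1<\dots<a_q .
\]
Put \(\bar\gamma(\tau):=(\tau^{a_1},\dots,\tau^{a_q})\), and choose \(\tau_1,\dots,\tau_q\in(0,\frac12]\) so that the vectors \(\bar\gamma(\tau_j)\) form a basis. If the \(i\)th coordinate is divided by \(t^{a_i}\), then \(\gamma(\tau t)\) tends to \(\bar\gamma(\tau)\) and \(t\gamma'(t)\) tends to \(\bar\gamma'(1)\) as \(t\downarrow0\). Hence the vectors \(\gamma(\tau_jt)\) form a basis for small \(t\). The coefficients of \(\gamma(\tau t)\) and \(t\gamma'(t)\) in this basis converge to those of \(\bar\gamma(\tau)\) and \(\bar\gamma'(1)\) in the basis \(\bar\gamma(\tau_j)\).

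Write \(P(\gamma(t))=bt^e(1+O(t))\), with \(b>0\) and \(e\ge2\). Then \(\gamma(\tau_jt)\in S_{P(\gamma(t))/2}\) for small \(t\). Since \(t\gamma'(t)\) has bounded coefficients and
\[
\ip{\grad P(\gamma(t))}{t\gamma'(t)}=(e+o(1))P(\gamma(t)),
\]
the function \(A_2\) is bounded away from zero along the arc. Next fix \(\tau>0\) so small that the coefficients of \(2\bar\gamma(\tau)\) have \(\ell^1\)-norm less than one. Then \(2\gamma(\tau t)\in K_{P(\gamma(t))}\) for small \(t\). The ratio \(P(\gamma(t))/P(\gamma(\tau t))\) is bounded, so \(A_1\) is bounded along the arc. This is a contradiction.
\end{proof}

\begin{definition}
The number \(\delta\) in Lemma~\ref{lem:tame} is the \emph{convexity defect} of \(f\) at the minimizer, and \(p\) is its \emph{growth order}.
\end{definition}

\subsection{A Markov inequality on convex sets}

The next lemma bounds derivatives by values, uniformly over convex sets of any shape. Inequalities of this Markov-Remez type are classical for polynomials and analytic functions; see \cite{Brudnyi1999}. We prove the version we need.

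\begin{lemma}
\label{lem:markov}
Let \(F\) be \(C^\infty\) near the origin and satisfy \eqref{eq:standing}. There are a neighborhood \(V\) of the origin and a constant \(C\) such that, for every compact convex set \(A\) with \(0\in A\subset V\),
\begin{align}
F(x)+|z^\top\Hess F(x)z|&\le C\max_AF &&\forall x,z\in2(A-A),\label{eq:markov}\\
\ip{\grad F(x)}{z}^2&\le C\,F(x)\max_AF &&\forall x,z\in A-A.\label{eq:glaeser}
\end{align}
\end{lemma}

\begin{proof}
For each unit vector \(v\), one of the derivatives \(\partial_v^jF(0)\), \(j\le N\), is nonzero. By compactness, \(\sum_{j\le N}|\partial_v^jF(u)|\ge c\) for all unit vectors \(v\) and all \(u\) near the origin.

Take \(u\ne w\) near the origin, and put \(\ell:=\norm{w-u}\) and \(\varphi(t):=F(u+t(w-u))\). The Taylor polynomial of \(\varphi\) of degree \(N\) has a coefficient of size at least \(c\ell^N\). It differs from \(\varphi\) by at most \(C\ell^{N+1}\) in \(C^2[0,5]\). All norms on polynomials of degree at most \(N\) are equivalent, so for small \(\ell\),
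\begin{equation}
\label{eq:line}
\norm{\varphi}_{C^2[0,5]}\le C\max_{[0,1]}\varphi .
\end{equation}
For \(a,b\in A\), apply \eqref{eq:line} with \(u=b\) and \(w=\frac45a\). Since \(\varphi(5)=F(4a-4b)\), we get \(F\le C\max_AF\) on \(4(A-A)\). A second application, with \(u=x\) and \(w=x+z\), gives \eqref{eq:markov}.

Let \(M\) be the right side of \eqref{eq:markov}; we may assume \(M>0\). For \(x,z\in A-A\) and \(|t|\le1\),
\[
0\le F(x+tz)\le F(x)+t\ip{\grad F(x)}{z}+Mt^2 .
\]
The choice \(t=\pm\sqrt{F(x)/M}\) gives \eqref{eq:glaeser}.
\end{proof}

For \(A=\conv S_r\) we have \(K_r\subset A-A\). Thus, for small \(r\),
\begin{equation}
\label{eq:sqrt}
|\ip{\grad f(x)}{z}|\le C\sqrt{\omega(r)f(x)}\qquad\forall x,z\in K_r .
\end{equation}

\section{Exact Rates and the Optimal Decomposition}
\label{sec:optimal}

\subsection{The rate of a regular decomposition}

We begin with a smoothness condition in which \(g\) itself measures the size of a displacement. It does not refer to a norm.

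\begin{definition}
\label{def:regular}
A decomposition is \emph{regular} if there is \(L\ge1\) such that, for all \(x,z\) near the origin,
\begin{equation}
\label{eq:regular}
D_g(x+tz,x)\le Lt^2\bigl(g(x)+g(z)\bigr)\qquad\forall t\in[-1,1].
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:regular}
A decomposition is regular if \(g\) is \(C^\infty\), or if \(g\) is strongly convex with Lipschitz gradient near the origin.
\end{proposition}

\begin{proof}
In the first case \(g\ge f\) satisfies \eqref{eq:standing}. Apply \eqref{eq:markov} to \(F=g\) and \(A=\conv\{0,x,z\}\) along the segment \([x-z,x+z]\), and note that \(\max_Ag\le g(x)+g(z)\). In the second case, \(D_g(x+tz,x)\le Ct^2\norm{z}^2\le Ct^2g(z)\).
\end{proof}

For a regular decomposition, reducing the error from \(r\) by a suitable fixed factor takes on the order of \(\Gamma(r)/r\) iterations in the worst case.

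\begin{theorem}
\label{thm:rate}
For every regular decomposition there are \(c,\lambda\in(0,1)\) such that the following hold for all small \(r>0\).
\begin{enumerate}
\item If \(x\in B\) and \(f(x)=r\), then \(f(x^+)\le r-cr^2/\Gamma(r)\).
\item If \(x_0\) maximizes \(g\) on \(S_r\), then every DCA sequence starting at \(x_0\) has \(f(x_k)>\lambda r\) for all \(1\le k<c\,\Gamma(r)/r\).
\end{enumerate}
In particular, for \(\beta>0\), the bound \(\Gamma(r)\le Cr^{1-\beta}\) implies \(E_k\le Ck^{-1/\beta}\), and the bound \(\Gamma(r)\ge cr^{1-\beta}\) implies \(E_k\ge ck^{-1/\beta}\), for all \(k\ge1\).
\end{theorem}

\begin{proof}
Write \(\Gamma=\Gamma(r)\). Take \(z\in S_r\) from Lemma~\ref{lem:tame}(3), and use \(w=x\pm tz\) in \eqref{eq:compare}. By \eqref{eq:regular},
\[
f(x^+)\le r-ctr+2Lt^2\Gamma\qquad\forall t\in[0,1].
\]
Taking for \(t\) a small multiple of \(r/\Gamma\le1\) proves the first claim.

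For the second, let \(x,x'\in S_r\) and \(t\in(0,1]\). From
\[
0\le D_g(x-tx_0,x')=D_g(x,x')-t\ip{\grad g(x)-\grad g(x')}{x_0}+D_g(x-tx_0,x)
\]
we obtain
\begin{equation}
\label{eq:cocoercive}
\ip{\grad g(x)-\grad g(x')}{x_0}\le\frac{D_g(x,x')}{t}+2Lt\Gamma .
\end{equation}
By \eqref{eq:descent}, \(\sum_jD_g(x_j,x_{j+1})\le r\). Sum \eqref{eq:cocoercive} over the pairs \((x_j,x_{j+1})\), \(j<k\), with \(t=\sqrt{r/(2Lk\Gamma)}\). This gives
\begin{equation}
\label{eq:travel}
\ip{\grad g(x_0)-\grad g(x_k)}{x_0}\le\sqrt{8Lkr\Gamma}.
\end{equation}

Fix an integer \(i\) with \(2^i\ge32L^2\), put \(\lambda:=\Lambda^{-i}\), and suppose that \(f(x_k)\le\lambda r\). Lemma~\ref{lem:tame}(2) gives \(x_k\in2^{-i}K_r\). Condition \eqref{eq:regular} at \(x=0\) gives \(g(-z)\le Lg(z)\), so \(g\le L\Gamma\) on \(K_r\). By convexity, \(g(x_k)\le2^{-i}L\Gamma\). Now \eqref{eq:cocoercive}, for the pair \((x_k,0)\) and \(t=1/(8L)\), yields
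\[
\ip{\grad g(x_k)}{x_0}\le8Lg(x_k)+\Gamma/4\le\Gamma/2 .
\]
On the other hand, \(\ip{\grad g(x_0)}{x_0}\ge g(x_0)=\Gamma\). Hence \eqref{eq:travel} forces \(k\ge\Gamma/(32Lr)\), which proves the second claim.

The upper bound on \(E_k\) follows from the first claim and \eqref{eq:recursion}. The lower bound follows from the second, with \(r\) a small multiple of \(k^{-1/\beta}\).
\end{proof}

\subsection{Construction of a smallest decomposition}

By \eqref{eq:Gamma}, no decomposition has \(\Gamma\) below \(\omega\). We now show that a single regular decomposition attains this bound, up to a constant, at all small levels.

\begin{theorem}
\label{thm:construction}
There is a regular decomposition with \(\Gamma(r)\le Cr^{1-\delta}\). Both components have Lipschitz gradients and are \(C^2\), with positive-definite Hessians, away from the origin. The metric error bound \eqref{eq:meb} holds for small \(x\ne0\) with \(\theta=(1+\delta)/2\).
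\end{theorem}

\begin{proof}
\emph{Step 1: a scale of convex bodies.}
Let \(j_0\) be large. For \(j\ge j_0\), put \(r_j:=4^{-j/(1-\delta)}\) and \(A_j:=K_{r_j}\), so that \(\omega(r_j)\asymp4^{-j}\). By Lemma~\ref{lem:tame}(2), there is an integer \(l\ge1\) with \(A_{j+l}\subset\frac12A_j\) for all \(j\). The bodies \(A_j\) may shrink too quickly in some directions, so we enlarge them to
\[
W_j:=\conv\bigcup_{i=j_0}^{j}2^{i-j}A_i .
\]
These are symmetric convex bodies. We claim that
\begin{equation}
\label{eq:bodies}
\tfrac12W_j\subset W_{j+1}\subset W_j,\qquad
W_{j+l}\subset\tfrac12W_j,\qquad
\max_{W_j}f\le C4^{-j}.
\end{equation}
The first property follows from \(W_{j+1}=\conv(A_{j+1}\cup\frac12W_j)\). For the second, consider \(2^{i-j-l}A_i\) with \(j_0\le i\le j+l\). If \(i\ge j_0+l\), this set lies in \(\frac12\,2^{i-l-j}A_{i-l}\). Otherwise it lies in \(\frac12\,2^{j_0-j}A_{j_0}\). Both are subsets of \(\frac12W_j\).

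For the third, write \(x\in W_j\) as \(\sum_i\lambda_i2^{i-j}z_i\), with \(z_i\in A_i\), \(\lambda_i\ge0\) and \(\sum_i\lambda_i=1\). Let \(w_i\) be the sum of the terms with index at least \(i\), so that \(w_{j_0}=x\) and \(w_{j+1}=0\). The segment \([w_{i+1},w_i]\) lies in \(A_i\). By \eqref{eq:sqrt}, the derivative of \(\sqrt f\) in the direction \(z_i\) is at most \(C2^{-i}\) on \(A_i\setminus\{0\}\). Therefore
\[
\sqrt{f(w_i)}-\sqrt{f(w_{i+1})}\le C2^{-i}\lambda_i2^{i-j}=C\lambda_i2^{-j}.
\]
Summing over \(i\) completes the proof of \eqref{eq:bodies}.

Let \(\norm{\cdot}_j\) be the norm with unit ball \(W_j\). Then
\begin{equation}
\label{eq:norms}
\norm{v}_j\le\norm{v}_{j+1}\le2\norm{v}_j,\qquad \norm{v}_{j+l}\ge2\norm{v}_j .
\end{equation}
In particular, \(2^{-j}\norm{v}_j\) is nonincreasing in \(j\).

\emph{Step 2: a convex function adapted to all scales.}
By John's theorem \cite{John1948}, there are Euclidean norms \(|\cdot|_j\) with \(\norm{v}_j\le|v|_j\le\sqrt n\norm{v}_j\). Let \(\chi\) be the smooth function that vanishes on \([0,\frac12]\) and has \(\chi'(t)=e^{-1/(2t-1)}\) for \(t>\frac12\). Define
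\[
\Psi(x):=\sum_{j\ge j_0}4^{-j}\chi(|x|_j).
\]
Each term is smooth and convex. Since \(0\le\chi'\le1\) and \(|v|_j\le C2^j\norm{v}\), the series of gradients converges uniformly. Thus \(\Psi\) is convex and \(C^1\), with \(\Psi(0)=0\) and \(\grad\Psi(0)=0\).

Relative to \(|\cdot|_j\), the Hessian of \(\chi(|x|_j)\) has radial eigenvalue \(\chi''(t)\) and tangential eigenvalues \(\chi'(t)/t\), where \(t=|x|_j\). These numbers vanish for \(t\le\frac12\), are at most \(C/t\), and are at least \(c\) for \(t\in[1,2\sqrt n]\).

For \(x\in W_{j_0}\setminus\{0\}\), let \(m=m(x)\) be the largest index with \(x\in W_m\). Then \(\norm{x}_m\le1<\norm{x}_{m+1}\le2\). By \eqref{eq:norms}, there is a constant \(l'\) such that \(|x|_j\le\frac12\) for \(j\le m-l'\). For \(j>m-l'\), the same inequalities give
\[
2^{-j}|v|_j\le C2^{-m}\norm{v}_m,\qquad |x|_j\ge c\,2^{(j-m)/l}.
\]
Hence the \(j\)th term of \(\Psi(x)\) is at most \(C2^{-j-m}\), and its second derivative in the direction \(v\) is at most \(C4^{-m}\norm{v}_m^2\,2^{-(j-m)/l}\). The series of Hessians therefore converges locally uniformly away from the origin. Using the term \(j=m+1\) for the lower bounds, we obtain
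\begin{equation}
\label{eq:Psi}
\Psi(x)\asymp4^{-m},\qquad v^\top\Hess\Psi(x)v\asymp4^{-m}\norm{v}_m^2\quad\forall v\in\R^n .
\end{equation}

\emph{Step 3: the decomposition.}
Lemma~\ref{lem:markov} with \(A=W_m\), together with \eqref{eq:bodies}, gives \(|v^\top\Hess f(x)v|\le C4^{-m}\norm{v}_m^2\). On the interior of \(W_{j_0}\), set
\[
h:=C_0\Psi,\qquad g:=f+C_0\Psi .
\]
For \(C_0\) large, both functions satisfy \eqref{eq:Psi}. They are \(C^1\) with positive-definite Hessians away from the origin, so they are convex. Since \(2^{-j}\norm{v}_j\) is nonincreasing in \(j\), their Hessians are bounded, and
\begin{equation}
\label{eq:g-bounds}
g(w)+z^\top\Hess g(w)z\le C4^{-j}\qquad\forall w\in W_j\setminus\{0\},\ z\in W_j,\ j\ge j_0+l .
\end{equation}
As \(S_{r_j}\subset W_j\), it follows that \(\Gamma(r)\le Cr^{1-\delta}\).

To verify \eqref{eq:regular}, let \(x,z\in W_{j_0+2l}\) be not both zero, and let \(j\) be the largest index with \(x,z\in W_j\). Then \(g(x)+g(z)\ge c4^{-j}\). The segment \([x-z,x+z]\) lies in \(2W_j\subset W_{j-l}\), so \eqref{eq:g-bounds} gives \(D_g(x+tz,x)\le Ct^24^{-j}\).

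Finally, let \(r_{j+1}<f(x)\le r_j\), and take \(z\) from Lemma~\ref{lem:tame}(3). By the Cauchy-Schwarz inequality and \eqref{eq:g-bounds},
\[
\norm{\grad f(x)}_{G(x)^{-1}}^2\ge\frac{\ip{\grad f(x)}{z}^2}{z^\top G(x)z}\ge c\,4^jf(x)^2\ge cf(x)^{1+\delta}. \qedhere
\]
\end{proof}

\subsection{The optimal rate}

We can now state the main result.

\begin{theorem}
\label{thm:optimal}
Let \(f\) satisfy \eqref{eq:standing} and have convexity defect \(\delta\).
\begin{enumerate}
\item If \(\delta=0\), some regular decomposition satisfies \(f(x^+)\le qf(x)\) near the origin, with \(q<1\).
\item If \(\delta>0\), some regular decomposition has \(E_k\le Ck^{-1/\delta}\), and every regular decomposition has \(E_k\ge ck^{-1/\delta}\), for all \(k\ge1\).
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:rate} with Theorem~\ref{thm:construction} for the upper bounds, and with \eqref{eq:Gamma} for the lower bound.
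\end{proof}

This rate is strictly better than the classical one whenever the minimizer is degenerate.

\begin{corollary}
\label{cor:gain}
Suppose that \(\Hess f(0)\) is singular. Then \(p\ge4\) and \(\delta\le1-4/p\). Every decomposition in which \(g\) is strongly convex with Lipschitz gradient has \(E_k\asymp k^{-p/(p-2)}\). The decomposition of Theorem~\ref{thm:construction} converges linearly if \(p=4\), and has \(E_k=O(k^{-p/(p-4)})\) if \(p>4\).
\end{corollary}

\begin{proof}
Write \(x=u+v\), with \(v\) in the kernel of \(\Hess f(0)\) and \(u\) orthogonal to it. Since \(f\ge0\), the cubic Taylor term vanishes on the kernel. Hence \(f(x)=\frac12u^\top\Hess f(0)u+O(\norm{u}\norm{x}^2+\norm{x}^4)\), and near the origin
\[
c\norm{u}^2-C\norm{v}^4\le f(x)\le C\bigl(\norm{u}^2+\norm{v}^4\bigr).
\]
The upper bound gives \(p\ge4\). By the lower bound, the convex function \(\norm{u}^2+\norm{v}^4\) is at most \(Cr^{4/p}\) on \(S_r\), and therefore on \(\conv S_r\). Thus \(\omega(r)\le Cr^{4/p}\). If \(g\) is strongly convex with Lipschitz gradient, then \(g\asymp\norm{\cdot}^2\) and \(\Gamma(r)\asymp r^{2/p}\). The rates follow from Theorems~\ref{thm:rate} and~\ref{thm:optimal}.
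\end{proof}

The bound on \(\delta\) is attained by \((x_2-x_1^2)^2+x_1^p\) for even \(p\ge4\), as the midpoint of the points \((\pm s,s^2)\) shows. Fourth-order growth also appears in the work of Davis, Drusvyatskiy and Jiang \cite{DavisDrusvyatskiyJiang2024}, who obtain a nearly linear rate for gradient descent with adaptive steps. Their minimizers need not be isolated, and their method keeps the Euclidean metric.

Working with local decompositions loses nothing, since they can be joined into a global one.

\begin{proposition}
\label{prop:global}
Let \(f\in C^\infty(\R^n)\), and let \(z_1,\dots,z_s\) be local minimizers of finite order. There is a decomposition of \(f\) on \(\R^n\) that agrees near each \(z_i\), up to an affine function, with the one given by Theorem~\ref{thm:construction}.
\end{proposition}

\begin{proof}
Using cutoffs, choose a compactly supported \(\tilde h\), of class \(C^2\) away from the \(z_i\), that equals the local second component on disjoint balls \(B(z_i,2\varepsilon)\). Let \(\zeta\) be smooth, convex and nondecreasing, constant near \(0\), with \(\zeta(t)=t\) for \(t\ge\varepsilon^2\). The function
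\[
\psi(x):=\norm{x}^2+\sum_i\bigl(\zeta(\norm{x-z_i}^2)-\norm{x-z_i}^2\bigr)
\]
is convex, is affine near each \(z_i\), and has Hessian \(2I\) outside the balls \(B(z_i,\varepsilon)\). Let \(\psi_\infty\) be a smooth radial convex function that vanishes on a ball containing all \(B(z_i,2\varepsilon)\) and satisfies \(\Hess\psi_\infty\succeq-\Hess f\) outside a larger ball. For \(C\) large, \(h:=\tilde h+C\psi+\psi_\infty\) and \(f+h\) are locally convex everywhere, hence convex.
\end{proof}

\paragraph{Design principle.}
Theorem~\ref{thm:rate} says that a regular decomposition should make \(g\) small on the sublevel sets of \(f\). At a nondegenerate minimizer with \(g\in C^2\), the ratio \(r/\Gamma(r)\) tends to \(\lambda_{\min}(G(0)^{-1}\Hess f(0))\), so this rule extends the spectral criterion of \cite{Niu2026}. At a degenerate minimizer it requires giving up strong convexity of \(g\).

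\section{Lower Bounds for Arbitrary Differentiable Decompositions}
\label{sec:lower}

\subsection{A universal bound on the exponent}

Without regularity, \eqref{eq:cocoercive} is no longer available. The dual identity \eqref{eq:dual} still limits the rate.

\begin{theorem}
\label{thm:square}
If \(\delta>0\), every decomposition satisfies \(\limsup_{k\to\infty}k^{2/\delta}E_k>0\).
\end{theorem}

\begin{proof}
Suppose that \(E_k=o(k^{-2/\delta})\). Let \(r\) be small, and start DCA at a maximizer \(x_0\) of \(g\) on \(S_r\). Then \(x_k\to0\) and \(\grad g(x_k)\to0\), so \eqref{eq:dual} gives \(\grad g(x_0)=\sum_k\grad f(x_k)\). By \eqref{eq:Gamma} and \eqref{eq:sqrt},
\begin{equation}
\label{eq:budget}
\omega(r)\le g(x_0)\le\ip{\grad g(x_0)}{x_0}=\sum_{k\ge0}\ip{\grad f(x_k)}{x_0}\le C\sqrt{\omega(r)}\sum_{k\ge0}\sqrt{f(x_k)} .
\end{equation}
Thus \(\sum_k\sqrt{f(x_k)}\ge cr^{(1-\delta)/2}\). Fix \(\varepsilon>0\) and split this sum at \(J:=\lceil\varepsilon r^{-\delta/2}\rceil\). Since \(1/\delta>1\), as \(r\downarrow0\) the sum is at most
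\[
J\sqrt r+o\bigl(J^{1-1/\delta}\bigr)=(\varepsilon+o(1))\,r^{(1-\delta)/2}.
\]
For \(\varepsilon<c\) this is a contradiction.
\end{proof}

\subsection{Characterization of linear convergence}

We can now describe all objectives for which a linear rate is achievable. The normal form in the last condition is the analogue of Schulz's normal form for convex functions of finite type \cite{Schulz1991}, and our argument for it follows the same idea.

\begin{theorem}
\label{thm:linear}
Under \eqref{eq:standing}, the following are equivalent.
\begin{enumerate}
\item \(\delta=0\).
\item Some decomposition satisfies \(f(x^+)\le qf(x)\) near the origin, with \(q<1\).
\item For every \(\beta>0\), some decomposition has \(E_k=O(k^{-1/\beta})\).
\item Some decomposition, with \(g\in C^2\) and \(G=\Hess g\succ0\) away from the origin, satisfies the metric DC-PL inequality \(\norm{\grad f(x)}_{G(x)^{-1}}^2\ge cf(x)\) for small \(x\ne0\).
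\item Near the origin, \(f\asymp\phi\) for some convex function \(\phi\).
\item In some linear coordinates, \(f\asymp x_1^{d_1}+\dots+x_n^{d_n}\) near the origin, with positive even integers \(d_i\).
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:construction} and~\ref{thm:optimal} show that (1) implies (2) and (4). Clearly (2) implies (3), and (3) implies (1) by Theorem~\ref{thm:square}. Also (6) implies (5). Under (5) we have \(\phi\le Cr\) on \(\conv S_r\), which gives (1).

Assume (4), and let \(x_0\) maximize \(g\) on \(S_r\). By Peano's theorem, \(\dot x=-G(x)^{-1}\grad f(x)\) has a maximal solution from \(x_0\) in the punctured neighborhood. Along it,
\[
\frac{\dd}{\dd t}f(x(t))=-\norm{\grad f(x(t))}^2_{G(x(t))^{-1}},\qquad
\frac{\dd}{\dd t}\grad g(x(t))=-\grad f(x(t)).
\]
Hence \(f(x(t))\le re^{-ct}\). The solution stays in \(S_r\) and tends to the origin, in finite or infinite time. The computation \eqref{eq:budget}, with integrals in place of sums, gives \(\omega(r)\le C\sqrt{\omega(r)r}\). This proves (1).

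It remains to derive (6) from (1). Applying \eqref{eq:markov} to \(A=\conv S_r\), with \(r=\max\{f(x),f(z)\}\), gives
\begin{equation}
\label{eq:subadditive}
f(x+z)\le C\bigl(f(x)+f(z)\bigr)
\end{equation}
near the origin. Let \(\nu(v)\) be the order of vanishing of \(t\mapsto f(tv)\). It is a positive even integer for \(v\ne0\), and \(\nu(0)=\infty\). By \eqref{eq:subadditive}, the sets \(\{\nu\ge d\}\) are nested linear subspaces. Choose a basis \(e_1,\dots,e_n\) such that each of them is spanned by part of the basis, and put \(d_i:=\nu(e_i)\). Then \(\nu(v)=\min\{d_i:v_i\ne0\}\), and \eqref{eq:subadditive} gives \(f\le C\sum_ix_i^{d_i}\).

Write \(t\circ x:=(t^{1/d_i}x_i)_i\). The last bound shows that every monomial \(x^\alpha\) in the Taylor series of \(f\) has weight \(\sum_i\alpha_i/d_i\ge1\). Hence \(f(t\circ x)/t\) converges locally uniformly, as \(t\downarrow0\), to a polynomial \(Q\ge0\), which inherits \eqref{eq:subadditive} on all of \(\R^n\).

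The zero set \(Z\) of \(Q\) is therefore closed under addition. A polynomial that vanishes at all positive integer multiples of a vector vanishes on its span, so \(Z\) is a subspace. It is invariant under the diagonal maps \(x\mapsto t\circ x\). If \(Z\ne\{0\}\), it thus contains a vector \(v\ne0\) whose nonzero coordinates all have the same \(d_i=d\). But then \(\nu(v)=d\), and \(Q(v)=\lim f(t^{1/d}v)/t>0\), a contradiction. So \(Q\) is positive on the compact set \(\{\sum_ix_i^{d_i}=1\}\). Uniform convergence on this set gives \(f\ge c\sum_ix_i^{d_i}\) near the origin.
\end{proof}

\subsection{Objectives comparable to sums of monomials}

When the leading monomials of \(f\) do not cancel, the defect can be read from their exponents, and irregular decompositions cannot improve the exponent of the rate.

\begin{proposition}
\label{prop:newton}
Suppose that \(f\asymp\sum_{\alpha\in\mathcal A}|x^\alpha|\) near the origin, for a finite set \(\mathcal A\) of multi-indices. Let \(d_i\) be the order of vanishing of \(f\) on the \(i\)th coordinate axis. Then
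\[
\delta=1-\min_{\alpha\in\mathcal A}\sum_{i=1}^n\frac{\alpha_i}{d_i},
\]
and no decomposition has \(E_k=O(k^{-1/\beta})\) with \(0<\beta<\delta\).
\end{proposition}

\begin{proof}
The monomials \(x_i^{d_i}\) occur in the sum. Hence \(S_r\) lies in the box \(\{|x_i|\le Cr^{1/d_i}\}\) and contains the points \(\pm cr^{1/d_i}e_i\). So \(\conv S_r\) lies between two boxes with sides of order \(r^{1/d_i}\), which gives the formula.

Suppose that \(E_k=O(k^{-1/\beta})\) with \(0<\beta<1\). Estimate \eqref{eq:glaeser}, with \(A=[0,x]\), gives \(\ip{\grad f(x)}{x}\le Cf(x)\). By convexity and \eqref{eq:dual},
\[
D_g(0,x^+)=\ip{\grad g(x^+)}{x^+}-g(x^+)\ge\ip{\grad g(x^+)}{x}-g(x)=D_g(0,x)-\ip{\grad f(x)}{x}.
\]
Summing along a DCA sequence that starts at a small point \(x\), we obtain
\[
D_g(0,x)\le C\sum_{k\ge0}\min\{f(x),E_k\}\le Cf(x)^{1-\beta}.
\]
Fix \(e=\pm e_i\), and put \(\varphi(t):=g(te)\) and \(a:=(1-\beta)d_i\). For small \(t>0\),
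\[
\Bigl(\frac{\varphi(t)}t\Bigr)'=\frac{D_g(0,te)}{t^2}\le Ct^{a-2},
\qquad\text{and}\qquad \frac{\varphi(t)}t\to0\ \text{ as }t\downarrow0 .
\]
It follows that \(\varphi(t)\le Ct^a\), by integration if \(a>1\) and from the limit alone if \(a\le1\). Since \(S_r\) lies in the convex hull of the points \(\pm Cr^{1/d_i}e_i\), we get \(\Gamma(r)\le Cr^{1-\beta}\). By \eqref{eq:Gamma}, \(\beta\ge\delta\).
\end{proof}

\begin{example}
\label{ex:three-rates}
Let
\[
f(x)=x_1^2x_2^2+x_1^6+x_2^{12},
\]
so that \(p=12\) and \(\delta=\frac12\). Strongly convex \(C^2\) decompositions have \(E_k\asymp k^{-6/5}\). The optimal decomposition has \(E_k\asymp k^{-2}\), and no differentiable decomposition has a larger exponent.

Every \(C^\infty\) decomposition, and in particular every polynomial one, has \(E_k\ge ck^{-3/2}\). By Theorem~\ref{thm:rate}, it suffices to show that \(\Gamma(r)\ge cr^{1/3}\). If \(\partial_1^2g(0)>0\), evaluate \(g\) at \((r^{1/6},0)\). Otherwise \(g(s,0)\le Cs^4\), because \(g\ge0\), and
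\[
\varepsilon^2s^4\le g(\varepsilon s,s)\le\tfrac12g(2\varepsilon s,0)+\tfrac12g(0,2s)\le8C\varepsilon^4s^4+\tfrac12g(0,2s).
\]
A small fixed \(\varepsilon\) gives \(g(0,s)\ge cs^4\), and we evaluate \(g\) at \((0,r^{1/12})\).

The same objective shows that the lower bounds need differentiability at the minimizer. Take \(h(x)=\norm{x}\). We have \(x^\top\Hess f(x)x\ge12f(x)\) and \(\norm{\Hess f(x)x}\le C\norm{x}\sqrt{f(x)}\). In the polar frame at a small \(x\ne0\), the matrix \(\Hess(f+h)\) thus has diagonal entries at least \(12f(x)/\norm{x}^2\) and \(1/(2\norm{x})\), and off-diagonal entry \(O(\sqrt{f(x)})\). So \(f+h\) is convex near the origin. Since \(D_h(0,x)=0\), DCA reaches the minimizer in one step.
\end{example}

\section{Acceleration by an Irregular Decomposition}
\label{sec:twisted}

Theorems~\ref{thm:optimal} and~\ref{thm:square} differ by a factor of two in the exponent. This section shows that the factor cannot be reduced. The objectives have a ravine along the moment curve. We use a convex function whose Bregman divergence vanishes to high order along this curve, so that DCA can take long steps along the ravine.

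\subsection{A convex function that is flat along the moment curve}

Let \(n=2d-1\) with \(d\ge2\). For \(x\in\R^n\), let \(\cL_x\) be the linear functional on polynomials in \(\sigma\) of degree at most \(n\) with \(\cL_x(1)=1\) and \(\cL_x(\sigma^j)=x_j\). For \(a\ge0\) and \(b\in\R\), define the affine map
\[
T_{a,b}\,x:=\bigl(\cL_x((a\sigma+b)^j)\bigr)_{j=1}^n .
\]
These maps satisfy \(T_{a,b}T_{a',b'}=T_{aa',\,ab'+b}\) and are invertible for \(a>0\). Put \(m_j(x):=\cL_x((\sigma-x_1)^j)\). Then \((x_1,m_2,\dots,m_n)\) is a global polynomial coordinate system, in which \(T_{a,b}\) acts by \(x_1\mapsto ax_1+b\) and \(m_j\mapsto a^jm_j\).

The moment curve \(\cM:=\{(s,s^2,\dots,s^n):s\in\R\}\) is the zero set of
\[
\rho:=\Bigl(\sum_{j=2}^nm_j^{2(n!)/j}\Bigr)^{1/(2(n!))} .
\]
This function is smooth off \(\cM\), and \(\rho(T_{a,b}x)=a\rho(x)\). Every \(x\notin\cM\) can be written as
\begin{equation}
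\label{eq:slice}
x=T_{\rho(x),x_1}\xi,\qquad \xi\in\Sigma:=\{\xi:\xi_1=0,\ \rho(\xi)=1\},
\end{equation}
and \(\Sigma\) is compact. Since \(n\ge3\), every segment is a limit of segments that miss \(\cM\). Hence a continuous function on an open convex set is convex as soon as it is locally convex off \(\cM\).

\begin{lemma}
\label{lem:H}
There is a differentiable convex function \(H\) on \(\R^n\), smooth with positive-definite Hessian off \(\cM\), such that \(H(0)=0\), \(\grad H(0)=0\), and
\begin{equation}
\label{eq:equivariance}
H(T_{a,b}x)=a^{2d}H(x)+\cL_x\bigl((a\sigma+b)^{2d}-(a\sigma)^{2d}\bigr)\qquad\forall a>0,\ b\in\R .
\end{equation}
\end{lemma}

\begin{proof}
For \(a\ge0\) and \(b\in\R\), let
\[
\Phi(x,a,b):=\cL_x\bigl(\sigma^{2d}-(\sigma-b)^{2d}\bigr)
+\Bigl(\sum_{j=0}^na^{4d-2j}\bigl[\cL_x((\sigma-b)^j)\bigr]^2\Bigr)^{1/2}-C_0a^{2d}.
\]
For \(x\) in a bounded set,
\[
\Phi(x,a,b)\le-b^{2d}+\sum_{j=0}^na^{2d-j}|b|^j-C_0a^{2d}+O\bigl((1+a+|b|)^{2d-1}\bigr).
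\]
By Young's inequality we can fix \(C_0\) so that the right side tends to \(-\infty\) as \(a+|b|\to\infty\). Then \(H_1(x):=\max_{a\ge0,\,b}\Phi(x,a,b)\) is finite and convex. It satisfies \eqref{eq:equivariance}, because
\[
\Phi(T_{a,b}x,\,aa',\,ab'+b)=a^{2d}\Phi(x,a',b')+\cL_x\bigl((a\sigma+b)^{2d}-(a\sigma)^{2d}\bigr).
\]

We claim that \(H_1\) is locally strongly convex off \(\cM\). For \(a>0\), the square root in \(\Phi\) has the form \((a^{4d}+\norm{Ax}^2)^{1/2}\) with \(A\) an invertible affine map. So \(\Phi(\cdot,a,b)\) has a positive-definite Hessian. If \(x\notin\cM\), then for each \(b\) some \(\cL_x((\sigma-b)^j)\) with \(j\ge1\) is nonzero. Consequently \(\Phi(x,a,b)>\Phi(x,0,b)\) for small \(a>0\), and no maximizer has \(a=0\). As \(x\) ranges over a closed ball disjoint from \(\cM\), the maximizers therefore stay in a compact subset of \(\{a>0\}\). On that ball \(H_1\) is a maximum of uniformly strongly convex functions, which proves the claim.

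We now smooth \(H_1\) with a variable kernel, in the manner of Greene and Wu \cite{GreeneWu1979}, chosen to preserve \eqref{eq:equivariance}. Let \(J_x\) be the linear part of \(T_{\rho(x),x_1}\). It is continuous in \(x\), and is smooth and invertible off \(\cM\). For a smooth even probability density \(\varphi\) supported in the unit ball, set
\[
H(x):=\int H_1(x+\varepsilon J_xz)\varphi(z)\dd z .
\]
Then \(H\) is continuous, and a change of variables shows that it is smooth off \(\cM\). For \(T=T_{a,b}\), the composition rule gives \(Tx+\varepsilon J_{Tx}z=T(x+\varepsilon J_xz)\). Since \(\varphi\) has mean zero, \(H\) satisfies \eqref{eq:equivariance}.

Fix \(z\) in the unit ball, and put \(\Theta(x):=x+\varepsilon J_xz\). For \(\xi\in\Sigma\) and for small \(\varepsilon\) and \(v\),
\[
\norm{\Theta(\xi\pm v)-\Theta(\xi)}\ge\tfrac12\norm{v},\qquad
\norm{\Theta(\xi+v)+\Theta(\xi-v)-2\Theta(\xi)}\le C\varepsilon\norm{v}^2 .
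\]
On balls of a fixed small radius centered on \(\Sigma\), the function \(H_1\) is uniformly Lipschitz and uniformly strongly convex. Using a subgradient at \(\Theta(\xi)\), we get
\[
H_1(\Theta(\xi+v))+H_1(\Theta(\xi-v))-2H_1(\Theta(\xi))\ge(c-C\varepsilon)\norm{v}^2 .
\]
Integrating in \(z\) shows that \(\Hess H\succ0\) on \(\Sigma\) for a small fixed \(\varepsilon\). By \eqref{eq:slice} and \eqref{eq:equivariance}, the same holds everywhere off \(\cM\). Hence \(H\) is convex.

Finally, \eqref{eq:equivariance} with \(b=0\) gives \(|H(x)|\le C\max_j|x_j|^{2d/j}\), which is \(o(\norm{x})\) at the origin. So \(H\) is differentiable there, with zero gradient. The maps \(T_{1,b}\) carry differentiability to all of \(\cM\).
\end{proof}

The last term in \eqref{eq:equivariance} is affine in \(x\), and \(2d=n+1\). Therefore
\begin{equation}
\label{eq:scaling}
D_H(T_{a,b}w,T_{a,b}x)=a^{n+1}D_H(w,x).
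\end{equation}

\subsection{The accelerated rate}

\begin{theorem}
\label{thm:twisted}
Let \(n=2d-1\ge3\), let \(M>n\) be an integer, and consider the polynomial
\[
f(x):=R(x)+x_1^{2M},\qquad R:=\sum_{j=2}^nm_j^{2\lceil d/j\rceil}.
\]
Then \(\delta\ge1-n/M\), so every regular decomposition has \(E_k\ge ck^{-M/(M-n)}\). For large \(C_1\), the pair \((f+C_1H,\,C_1H)\) is a decomposition with
\[
E_k=O\bigl(k^{-(2-1/n)}\bigr).
\]
In particular, the constant \(2\) in Theorem~\ref{thm:square} cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
The polynomial \(f\) is coercive and vanishes only at the origin, so it satisfies \eqref{eq:standing}. The map \(T_{a,b}\) multiplies the \(j\)th term of \(R\) by \(a^{2j\lceil d/j\rceil}\), and \(d\le j\lceil d/j\rceil\le n\). By \eqref{eq:slice} and compactness of \(\Sigma\), it follows that
\begin{equation}
\label{eq:R}
c\rho^{2n}\le R\le C\rho^{n+1},\qquad \Hess R\succeq-C\Hess H\qquad\text{where }0<\rho\le1 .
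\end{equation}
Thus \(f+C_1H\) is convex near the origin for large \(C_1\).

The two points of \(\cM\) with \(x_1=\pm s\) have \(f=s^{2M}\). Their midpoint has \(m_2=s^2\), so \(f\ge s^{2n}\) there. Hence \(\delta\ge1-n/M\), and Theorem~\ref{thm:optimal} gives the lower bound.

For the upper bound, let \(x\) be small and write \(\rho=\rho(x)\), \(R=R(x)\) and \(\Delta:=f(x)-f(x^+)\). By \eqref{eq:compare},
\begin{equation}
\label{eq:Delta}
\Delta\ge f(x)-f(w)-C_1D_H(w,x).
\end{equation}
We use two comparison points \(w\). Both have \(f(w)\le f(x)\), so they lie in the domain. When \(\rho>0\), write \(x=T\xi\) as in \eqref{eq:slice}.

\emph{Motion toward the curve.}
Let \(\rho>0\), and take \(w=TT_{1-t,0}\xi\) with \(0\le t\le\frac12\). Then \(w_1=x_1\) and \(R(w)\le(1-t)R\). Smoothness of \(H\) off \(\cM\) gives \(D_H(T_{1-t,0}\xi,\xi)\le Ct^2\). By \eqref{eq:scaling} and \eqref{eq:Delta},
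\[
\Delta\ge tR-C\rho^{n+1}t^2 .
\]
By \eqref{eq:R}, we may take for \(t\) a small multiple of \(R/\rho^{n+1}\). This gives \(\Delta\ge cR^2/\rho^{n+1}\), and \eqref{eq:R} then yields
\begin{equation}
\label{eq:normal}
\Delta\ge cR^{(3n-1)/(2n)}\ge c\rho^{3n-1}.
\end{equation}
These inequalities are trivial when \(\rho=0\).

\emph{Motion along the curve.}
By \eqref{eq:equivariance}, \(D_H(T_{1,b}\xi,\xi)\) is a polynomial in \(b\) of degree \(n+1\), with coefficients bounded over \(\xi\in\Sigma\). It is nonnegative and vanishes at \(b=0\), so it is at most \(C(b^2+b^{n+1})\). Since \(T_{1,b}T=TT_{1,b/\rho}\), identity \eqref{eq:scaling} gives
\[
D_H(T_{1,b}x,x)\le C\bigl(\rho^{n-1}b^2+b^{n+1}\bigr).
\]
By continuity this also holds on \(\cM\). Take \(w=T_{1,b}x\), where \(b\) has sign opposite to \(x_1\) and size \(\tau\le|x_1|\). Then \(R(w)=R\), and \eqref{eq:Delta} becomes
\begin{equation}
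\label{eq:tangential}
\Delta\ge|x_1|^{2M-1}\tau-C\bigl(\rho^{n-1}\tau^2+\tau^{n+1}\bigr).
\end{equation}

Define \(\rho_0\) by \(\rho_0^{2n-1}=|x_1|^{2M-1}\), so that \(\rho_0\le|x_1|\le1\). If \(\rho\ge\rho_0\), then \eqref{eq:normal} gives \(\Delta\ge c\rho_0^{3n-1}\). If \(\rho<\rho_0\), the same bound follows from \eqref{eq:tangential}, with \(\tau\) a small multiple of \(\rho_0^n\). Combining it with the first inequality in \eqref{eq:normal}, we obtain
\[
\Delta\ge c\max\{R,\,x_1^{2M}\}^{(3n-1)/(2n-1)}\ge cf(x)^{1+n/(2n-1)}.
\]
The rate now follows from \eqref{eq:recursion}. Finally, \((2-1/n)\delta\ge(2-1/n)(1-n/M)\), which is arbitrarily close to \(2\) when \(n\) and \(M/n\) are large.
\end{proof}

For \(n=3\), the objective is
\[
f(x)=(x_2-x_1^2)^2+(x_3-3x_1x_2+2x_1^3)^2+x_1^{2M}.
\]
When \(M\) is large, no \(C^\infty\) decomposition does much better than \(1/k\), while the decomposition above gives \(k^{-5/3}\). The iteration is still \eqref{eq:dca}, with no momentum and no varying parameter.

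\section{Conclusion}
\label{sec:conclusion}

At a minimizer of finite order, the convex hulls of the sublevel sets determine what the choice of a DC decomposition can achieve. The best regular decomposition has error of exact order \(k^{-1/\delta}\). An arbitrary differentiable decomposition can at most double this exponent, and in some cases nearly does. A linear rate is available exactly when the objective is comparable to a convex function.

Three questions remain open. The best exponent over all differentiable decompositions lies between \(1/\delta\) and \(2/\delta\), and we have determined it only in the setting of Proposition~\ref{prop:newton}. Non-isolated minimizers need a different invariant, since a curved manifold of minimizers is compatible with linear convergence. Finally, it would be useful to build the bodies \(W_j\) from the iterates, so that the optimal rate is reached without prior knowledge of the minimizer.

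\end{document}
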